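# A Short Proof of the Hardness of Online Sparse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unless NP ⊆ BPP, no efficient learner for online sparse regression has expected regret $\mathrm{poly}(d)\,T^{1-\varepsilon}$ for a constant $\varepsilon>0$. We give a simpler proof of this known theorem. Our reduction only checks whether the learner ever observes a set of features that forms a cover. It cannot accept a negative instance, and positive instances are handled by linearity of expectation. No loss threshold or tail inequality is needed.

## 1 Introduction

Kale [1] asked whether an efficient online learner that sees only $k$ of the $d$ features of each example can compete with the best $k$-sparse linear predictor under the squared loss. Zolghadr et al. [2] raised a similar question for features that have prices. The main theorem of the manuscript [3] says that, unless NP ⊆ BPP, no efficient learner in Kale's model has regret $\mathrm{poly}(d)\,T^{1-\varepsilon}$ over $T$ rounds. Foster, Kale and Karloff [4] prove this even when the learner sees a logarithmic factor more features.

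The proofs in [3] and [4] are the simplest we know of, and they follow the same plan. They turn a covering instance into examples with random signs, run the learner, and compare its total loss with a threshold. On positive instances, Markov's inequality shows that the loss is probably small. On negative instances, a lower bound for a single round and a concentration inequality show that it is probably large. The last step involves rounds that depend on one another: [4] uses Azuma's inequality, while [3] invokes the Chernoff bound for independent variables.

We never measure the loss. The learner's predictions may be arbitrary, but in every round it must name a set of features, and we can check directly whether that set is a cover. Negative instances then need no analysis. On positive instances the learner must find a cover, because every round without one adds to its expected regret. This removes the threshold, Markov's inequality and the concentration step. An all-zero example takes the place of the random signs.

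The ingredients have earlier sources. Writing exact cover as a sparse linear system goes back to Natarajan [5], and both [3] and [4] observe that an uncovered element forces a loss. Running a learner on a random sample and verifying its output is the method of Pitt and Valiant [6] for proper learning. Using one example per element together with an all-zero example is the classical set cover reduction of Haussler [7]; see also [8, Section 2.1]. Price and Zhou [9] read a cover off a learner's queries in active learning. Our contribution is to apply this verification to the observed feature sets, which works even though the learner is improper.

Section 3 contains the whole proof. Sections 4 and 5 deduce, under the same complexity assumption, the extensions to $k\le d^c$ with $c>0$ and to costly features.

## 2 Model and Theorem

The learner is given integers $1\le k\le d$ and $T$. A sequence of examples $(x_t,y_t)\in\mathbb R^d\times[-1,1]$ with $\|x_t\|_2\le1$ is fixed in advance. Round $t=1,\dots,T$ has three steps:

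- The learner picks $I_t\subseteq[d]$ with $|I_t|\le k$ and is shown $x_t(i)$ for all $i\in I_t$.
- It predicts $\hat y_t\in[-1,1]$, by any rule.
- It is shown $y_t$ and pays $\ell_t=(\hat y_t-y_t)^2$.

Its regret is
$$\sum_{t=1}^T\ell_t\;-\min_{\|w\|_0\le k,\ \|w\|_2\le1}\ \sum_{t=1}^T(w\cdot x_t-y_t)^2 .$$

Following [3], we call a randomized learner an SREA (Sublinear Regret Efficient Algorithm) if it has two properties:

1. For some polynomial $p$ and constant $0<\varepsilon<1$, its expected regret on every sequence is at most $p(d)T^{1-\varepsilon}$.
2. Its time per round is polynomial in $d$, $T$ and the bit length of the numbers it is shown.

By increasing $p$ and decreasing $\varepsilon$, we may assume that $p$ has positive integer coefficients and that $1/\varepsilon$ is an integer. Recall that BPP is the class of problems decidable in randomized polynomial time with error probability at most $1/3$.

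**Theorem 2.1 ([3, 4]).** *If an SREA exists, then* NP ⊆ BPP.

## 3 Proof

The only outside fact we use is the NP-completeness of 3 Exact Cover (3EC) [10, problem SP2]. An instance is an integer $k\ge1$ and a list $S_1,\dots,S_d$ of three-element subsets of $[3k]$. Call $I\subseteq[d]$ a *cover* if $\bigcup_{i\in I}S_i=[3k]$. The question is whether there is a cover of size at most $k$. By counting, such a cover has size exactly $k$ and covers every element exactly once. We may assume $k\le d$, since otherwise the answer is no.

### 3.1 Algorithm

Let $m$ be the least power of two larger than $3k$. For each $a\in[m]$ define an example $(x^a,y^a)$ by
$$x^a(i)=\begin{cases}1/d & \text{if } a\in S_i,\\ 0&\text{otherwise,}\end{cases}
\qquad
y^a=\begin{cases}1/d^2 & \text{if } a\le 3k,\\ 0&\text{otherwise.}\end{cases}$$
These examples obey the norm constraints, and $(x^m,y^m)=(0,0)$. Put
$$\delta=\frac1{4md^4},\qquad T=\left(\frac{3p(d)}{\delta}\right)^{1/\varepsilon}.$$

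Draw $A_1,\dots,A_T$ independently and uniformly from $[m]$, and run the SREA on the examples $(x_t,y_t)=(x^{A_t},y^{A_t})$. **Accept if and only if one of the sets $I_1,\dots,I_T$ is a cover.** This takes polynomial time.

### 3.2 Analysis

Since $|I_t|\le k$, the algorithm never accepts a negative instance. Suppose that there is a cover $J$ of size $k$, and let $q$ be the probability of rejecting.

Let $w$ equal $1/d$ on $J$ and $0$ elsewhere. It is $k$-sparse and has norm at most $1$. Since $J$ covers each element of $[3k]$ exactly once, $w\cdot x^a=y^a$ for all $a\in[m]$. So on every sequence we may draw, the regret equals $\sum_t\ell_t$.

Consider round $t$, and condition on the *past*, meaning the learner's random bits and $A_1,\dots,A_{t-1}$. This fixes $I_t$ and leaves $A_t$ uniform. Suppose that $I_t$ leaves some $a\in[3k]$ uncovered. The learner then sees only zeros both when $A_t=a$ and when $A_t=m$, so it makes the same prediction in these two cases. The two labels differ by $1/d^2$, so in one of the cases its loss is at least $1/(4d^4)$. That case has probability $1/m$. Hence
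$$\mathbb E[\ell_t\mid\text{past}]\ge\delta\quad\text{whenever } I_t \text{ is not a cover.}\tag{1}$$

If the algorithm rejects, then no $I_t$ is a cover. So each $I_t$ fails to be a cover with probability at least $q$, and (1) gives $\mathbb E[\ell_t]\ge q\delta$. Summing over $t$ and using the regret bound,
$$q\,\delta T\;\le\;\sum_{t=1}^T\mathbb E[\ell_t]\;\le\;p(d)T^{1-\varepsilon}\;=\;\frac{\delta T}{3}.$$
Thus $q\le1/3$. Therefore 3EC is in BPP, and NP ⊆ BPP. ∎

**Remark.** The simplification also applies to the stronger theorem of [4], where the learner may observe $k'=\lfloor Dk\ln d\rfloor$ features for a constant $D>0$. That theorem starts from a result of Dinur and Steurer, in the form given in [4, Reduction 1]: it is NP-hard to distinguish systems of $d$ sets in which some $k$ sets partition the ground set from systems in which no $k'$ sets cover it. Run our algorithm on such a system, with the size of the ground set in place of $3k$. It never accepts a system of the second kind. For the first kind the analysis above is unchanged, since the bound on $q$ uses neither $|S_i|=3$ nor the size of $I_t$.

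## 4 Impossibility when k is Bounded

**Theorem 4.1.** *Fix $0<c\le1$. If there is an SREA for the parameters satisfying $k\le d^c$, then* NP ⊆ BPP.

**Proof.** Given a 3EC instance, append copies of $S_1$ until the list has at least $k^{\lceil1/c\rceil}$ sets. This takes polynomial time, preserves the answer and ensures $k\le d^c$. Now apply Section 3, which does not require the sets to be distinct. ∎

The statement in [3] also lists $c=0$, but this endpoint must be excluded. In that case $k=1$, and we can treat each pair (feature, weight) as a bandit arm, with weights on a grid of spacing $\Theta(T^{-1/3})$ in $[-1,1]$. There are $N=O(dT^{1/3})$ arms, and rounding to the grid costs $O(T^{2/3})$ in total. The Exp3 algorithm [11], whose expected regret for bounded losses is $O(\sqrt{TN\log N})$, then gives an SREA.

## 5 Costly Features

In this variant, which comes from [2], the learner is told prices $c_1,\dots,c_d\in[0,1]$ and may observe any set $I_t\subseteq[d]$. In round $t$ it pays $\ell_t+\sum_{i\in I_t}c_i$. A predictor $w$ with $\|w\|_2\le1$ pays $(w\cdot x_t-y_t)^2+\sum_{i:\,w(i)\ne0}c_i$. Regret is measured against the best such $w$, and an SREA must have the two properties of Section 2 for all prices.

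A proof of the next theorem is sketched in [3], where it is noted that the regret can be negative, so that Markov's inequality does not apply directly. Our argument uses only expectations and avoids this obstacle.

**Theorem 5.1.** *If there is an SREA for costly features, then* NP ⊆ BPP.

**Proof.** Use the examples of Section 3.1, give every feature the price $\gamma=\delta/(k+1)$, and run the learner for $T=(3p(d)/\gamma)^{1/\varepsilon}$ rounds. Accept if and only if some $I_t$ is a cover of size $k$. A negative instance is never accepted.

On a positive instance, the vector $w$ of Section 3.2 pays exactly $k\gamma$ per round. Every cover has size at least $k$, so given the past there are three possibilities for the learner:

- If $I_t$ is a cover of size $k$, it pays at least $k\gamma$.
- If $I_t$ is a larger cover, it pays at least $(k+1)\gamma$.
- If $I_t$ is not a cover, it pays at least $\delta=(k+1)\gamma$ in expectation, by (1).

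Let $q$ be the probability of rejecting. In each round one of the last two cases occurs with probability at least $q$, so the expected regret is at least $q\gamma T$. It is also at most $p(d)T^{1-\varepsilon}=\gamma T/3$. Hence $q\le1/3$. ∎
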